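\documentclass[aps,prl,twocolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,tikz}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{property}{Property}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}

\begin{document}

\title{Sample-Optimal Qudit Classical Shadow Tomography via Two-Level Interference with a Learned Reference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Clifford shadows predict $M$ observables with $\tr(O_i^2)\le B$ to accuracy $\epsilon$ from $\cO(B\epsilon^{-2}\log M)$ copies, but their snapshots are dense. Snapshots from dense dual bases involve two levels and are processed in constant time, at the price of a factor of the dimension $d$ in the worst-case number of copies. We ask how many levels a measurement must superpose to reach the optimal rate when the observables are listed in advance. The answer is two. We view the dense dual basis measurement as interference with a flat reference state, and we learn a better reference from computational-basis data and the row norms of the observables. The resulting two-round protocol uses $\cO(B\epsilon^{-2}\log M)$ copies for every state in every dimension, and each snapshot reads one matrix element of each observable. Without feedback or without advance knowledge, two-level measurements need $d^{\Omega(1)}$ copies, and so does every reweighting of the original bases. Finally, any property that can be decided from $N$ independent Clifford snapshots, by any post-processing, can be decided from $\cO(N^3)$ two-level measurements.
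\end{abstract}

\maketitle

\textit{Introduction---}Predicting $\tr(\rho O)$ from copies of a $d$-dimensional state $\rho$ has two costs: the copies consumed and the classical work spent on each outcome. Shadow tomography with random Clifford measurements (Clifford-ST) minimizes the first. It estimates $M$ observables with $\tr(O_i^2)\le B$ to accuracy $\epsilon$, with failure probability $\delta$, from
\begin{equation}\label{eq:rate}
\cO\big(B\epsilon^{-2}\log(M/\delta)\big)
\end{equation}
copies of an $n$-qubit state~\cite{HKP}. The method has been extended to qudits~\cite{Mao}, and Yang, Chen, and Zhu attain the same rate in any dimension with $\Theta(d^2)$ bases~\cite{Yang}. The snapshots of these schemes are dense, so evaluating one of them can involve all $d^2$ elements of $O$.

Wang's dense dual basis shadow tomography (DDB-ST) minimizes the second cost~\cite{Wang}. Its measurement vectors are $\ket j$ and $(\ket j+\omega\ket k)/\sqrt2$ with $\omega\in\{\pm1,\pm i\}$, so each outcome is processed in constant time. It is sample efficient for states with nearly flat populations, but in the worst case Eq.~\eqref{eq:rate} acquires a factor $d$.

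Other schemes that read few amplitudes per shot also have restrictions. Park \emph{et al.}~\cite{Park} estimate $M$ fidelities from $\cO(\epsilon^{-2}\log M)$ copies for phase states, using one fan-out gate. Their theorem for general targets assumes that all targets have the same amplitude moduli, and its cost grows with the magic of the state formed by these moduli. The shadow overlap~\cite{HPS} needs only single-qubit measurements, but confines the fidelity to an interval whose width depends on the target. Kohda \emph{et al.}~\cite{Kohda} sample the computational basis and then interfere the most frequent levels in pairs, which is effective for concentrated states.

This raises a question. If the experimenter knows which observables will be asked for, how many levels must a measurement superpose to achieve Eq.~\eqref{eq:rate} on every state?

In this work we show that two levels suffice. Our protocol, reference DDB-ST (RDDB-ST), is summarized in Fig.~\ref{fig:overview}. Its first round measures in the computational basis and selects a reference state. Its second round interferes $\rho$ with that reference. The first round is far too short to learn the populations of $\rho$. The main point is that $\cO(B\epsilon^{-2}\log M)$ samples nevertheless give references that serve the whole list. We also show that the added ingredients are necessary, and that the conclusion extends, with polynomial overhead, to arbitrary tests on Clifford snapshots.

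\begin{figure}[t]
\centering
\textbf{(a) Protocol}\\[1.5mm]
\begin{tikzpicture}[>=stealth,
 b/.style={draw,rounded corners=2pt,font=\footnotesize,align=center,
 minimum width=34mm,minimum height=9mm}]
\node[b] (A) at (0,0) {round one:\\ computational basis};
\node[b] (B) at (4.2,0) {reweight the list,\\ choose references $w$};
\node[b] (C) at (4.2,-1.4) {round two:\\ interfere $\rho$ with $\ket{\sqrt w}$};
\node[b] (D) at (0,-1.4) {median of means\\ for each $\tr(\rho O_i)$};
\draw[->] (A)--(B); \draw[->] (B)--(C); \draw[->] (C)--(D);
\end{tikzpicture}\\[2.5mm]
\textbf{(b) Worst-case costs}\\[1.5mm]
{\scriptsize
\begin{tabular}{lccc}
\hline\hline
Method & Copies & Levels & Elements per shot\\
\hline
Clifford-ST~\cite{HKP} & $\cO(B\epsilon^{-2}\log M)$ & up to $d$ & up to $d^2$\\
DDB-ST~\cite{Wang} & $\cO(dB\epsilon^{-2}\log M)$ & 2 & $\cO(1)$\\
RDDB-ST & $\cO(B\epsilon^{-2}\log M)$ & 2 & 1\\
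\hline\hline
\end{tabular}}
\caption{(a) The two rounds of RDDB-ST. (b) Copies, levels in one measurement vector, and elements of $O_i$ read per snapshot. Unlike the other two methods, RDDB-ST uses a reference state and needs the row norms of the observables beforehand.}
\label{fig:overview}
\end{figure}

\textit{Limitations of DDB-ST---}Among the directions proposed in Ref.~\cite{Wang} are biased sampling and snapshots with polynomially many nonzero amplitudes. Biasing toward known observables does help other ensembles~\cite{Hadfield,Zhang}. Here neither change is enough on its own.

Call a POVM \emph{$s$-sparse} if its effects are $\proj{\chi_y}$, where each $\ket{\chi_y}$ has at most $s$ nonzero components in the computational basis. A \emph{two-level} measurement is a $2$-sparse POVM.

\begin{theorem}[Obstructions]\label{thm:lower}
Let $2\le s\le d$ and $0<\epsilon\le1/4$. Consider protocols that measure $N$ copies one at a time with $s$-sparse POVMs and use arbitrary post-processing. Require accuracy $\epsilon$ with probability $2/3$ on every state, for observables with $\tr(O^2)=2$.

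(i) If the POVMs do not depend on earlier outcomes, there is a known list of at most $M$ observables that requires
\[
N\ge\frac{\min\{M,d-1\}}{288(s-1)\epsilon^2}.
\]

(ii) If a single observable is announced after the measurements, even adaptive protocols require
\[
N\ge\big[(d-1)/(90s)^2\big]^{1/3}.
\]

(iii) Suppose each POVM consists of multiples of DDB projectors, or is an orthonormal basis of $2$-sparse vectors. Then there is a single known observable for which even adaptive protocols require $N\ge(d-1)/(288\epsilon^2)$.
\end{theorem}

The Supplemental Material contains the proofs of this and all later statements. By Theorem~\ref{thm:lower}, a two-level scheme with cost~\eqref{eq:rate} must use feedback, prior information, and a larger class of measurements.

\textit{Snapshots with a reference state---}For a probability vector $w$, put $\ket{\sqrt w}=\sum_k\sqrt{w_k}\ket k$. Apply a controlled swap to $\rho$ and $\ket{\sqrt w}$, with the control in $\ket+$. Measure both registers in the computational basis, and measure the control in the $X$ or $Y$ basis with equal probability. The outcome is an ordered pair $(j,k)$, possibly with $j=k$, and a phase $\omega\in\{\pm1,\pm i\}$.

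This is a swap test~\cite{Buhrman} in which the registers are also read out. Mode-resolved interference with a reference photon has been used in the same spirit to record single-photon holograms~\cite{hologram}. We assign to the outcome the snapshot
\begin{equation}\label{eq:snapshot}
\tilde\rho=\frac{\bar\omega\ket j\bra k+\omega\ket k\bra j}{\sqrt{w_jw_k}},
\end{equation}
with $\tilde\rho=0$ if $w_jw_k=0$. Evaluating
\[
X_O:=\tr(\tilde\rho O)=2\,\mathrm{Re}(\omega O_{jk})/\sqrt{w_jw_k}
\]
takes one element of $O$ and does not require $\tr(O)$. Throughout, $p_j=\rho_{jj}$ denotes the populations.

\begin{property}[Reconstruction and variance]\label{prop:moments}
The measurement is the two-level POVM with vectors
\begin{equation}\label{eq:povm}
\ket{\chi_{jk\omega}}=\big(\sqrt{w_k}\ket j+\omega\sqrt{w_j}\ket k\big)/\sqrt8 .
\end{equation}
For uniform $w$ it is the measurement of DDB-ST. If $O$ is Hermitian and its row $j$ vanishes whenever $w_j=0$, then
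\begin{equation}\label{eq:moments}
\E X_O=\tr(\rho O),\quad
\E X_O^2=2\!\!\sum_{j:\,w_j>0}\!\!\frac{p_j}{w_j}\bra jO^2\ket j .
\end{equation}
\end{property}

The second moment involves $\rho$ only through its populations and $O$ only through its squared row norms. The latter are the weights used in length-squared sampling~\cite{FKV}.

\begin{definition}[Profile and defect]
A $B$-profile of $O$ is a probability vector $a$ with $\bra jO^2\ket j\le Ba_j$ for all $j$. For an integer $R\ge1$, the defect of a reference $w$ on $a$ is
\begin{equation}\label{eq:defect}
\gamma(a,w)=\sum_jp_j\,\frac{a_j}{a_j+Rw_j},
\end{equation}
with the convention $0/0=0$.
\end{definition}

Every nonzero $O$ with $\tr(O^2)\le B$ has the $B$-profile $a_j=\bra jO^2\ket j/\tr(O^2)$. The sum $\sum_jp_ja_j/w_j$ that bounds its variance can be dominated by levels too rare to appear in a short first round. The defect truncates this sum, and the truncated version is enough.

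\begin{lemma}[One batch]\label{lem:batch}
Let $a$ be a $B$-profile of $O$, let $w$ be any reference, and put $\gamma=\gamma(a,w)$. The mean of $X_O$ over $m$ shots differs from $\tr(\rho O)$ by more than $\epsilon$ with probability at most
\begin{equation}\label{eq:batch}
m\Big(2\gamma+\frac1R\Big)+\frac{B\gamma}{\epsilon^2}\Big(\frac{4R}{m}+8\Big).
\end{equation}
\end{lemma}

We therefore want $\gamma=\cO(1/R)$ for the whole list, with $R$ and $m$ of order $B/\epsilon^2$.

\textit{Learning the reference---}Let $a^{(1)},\dots,a^{(M)}$ be the profiles. If their entries are positive and $w$ maximizes $\sum_jp_j\ln w_j$ over their convex hull, then $\sum_jp_ja^{(i)}_j/w_j\le1$ for every $i$. This is the optimality condition of the log-optimal portfolio~\cite{BellCover}. It suggests learning $w$ by multiplicative weights~\cite{FS}, whose cost is logarithmic in $M$. Our update is a sampled relative of the Soft-Bayes rule~\cite{SoftBayes}. The sampling ensures that each reference mixes only $R$ profiles, however long the list is.

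Set $\ell=\lceil\ln(2M/\delta)\rceil$ and
\begin{equation}\label{eq:parameters}
m=\lceil200B/\epsilon^2\rceil,\qquad R=130m,\qquad T=R\ell .
\end{equation}
We have not optimized the constants.

\emph{Round one.} Measure $T$ copies in the computational basis, obtaining $x_1,\dots,x_T$. Start with weights $u_i=1$. For $t=1,\dots,T$, draw $i_1,\dots,i_R$ independently with probabilities proportional to the current weights, and set
\begin{equation}\label{eq:reference}
w^t=\frac1R\sum_{r=1}^Ra^{(i_r)} .
\end{equation}
Then update every weight by
\begin{equation}\label{eq:update}
u_i\leftarrow u_i\Bigg(1+\frac{a^{(i)}_{x_t}}{a^{(i)}_{x_t}+Rw^t_{x_t}}\Bigg).
\end{equation}
An observable thus gains weight when the state is found in a level that matters to it and that the reference neglects.

\emph{Round two.} Run $8\ell$ batches. In each, choose $t$ uniformly and take $m$ shots with reference $w^t$. For each $O_i$, report the median of the batch means of $X_{O_i}$.

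\begin{lemma}[Calibration]\label{lem:calibration}
For every state and every list of profiles, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:calibration}
\max_{1\le i\le M}\ \frac1T\sum_{t=1}^T\gamma(a^{(i)},w^t)\le\frac6R .
\end{equation}
\end{lemma}

No relation between $p$ and the profiles is assumed. Prior information may instead concern the state, in which case ordinary maximum likelihood replaces Eqs.~\eqref{eq:reference} and \eqref{eq:update}.

\begin{theorem}[Performance guarantee]\label{thm:main}
Let $d$ be arbitrary, $0<\epsilon\le\sqrt B$, and $0<\delta\le1/3$.

(a) Given $B$-profiles of $O_1,\dots,O_M$, RDDB-ST uses
\[
N=138\,m\ell=\cO\big(B\epsilon^{-2}\log(M/\delta)\big)
\]
copies. For every $\rho$, all $M$ estimates are within $\epsilon$ with probability at least $1-\delta$.

(b) Suppose instead that $p$ belongs to a known family of $K$ distributions. Then two rounds of two-level measurements on $\cO(B\epsilon^{-2}\log(KM/\delta))$ copies give the same guarantee for any $M$ observables with $\tr(O_i^2)\le B$. These may be announced afterwards, independently of the data.
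\end{theorem}

\textit{Complexity comparison---}Theorem~\ref{thm:main}(a) removes the factor $d$ from DDB-ST. A standard volume bound for pure-state estimation shows that no further gain is possible under the constraint $\tr(O_i^2)\le B$ alone, when $\delta$ is constant and $\log M=\cO(d)$.

\begin{property}[Optimality]\label{prop:optimal}
Let $k=\min\{d,\lfloor\log_{81}M\rfloor\}\ge2$ and $\epsilon\le\sqrt B/12$. There is a known list of at most $M$ observables with $\tr(O_i^2)=B$ for which any measurement, even a collective one, needs $(k-1)B/(48e\epsilon^2)$ copies to succeed with probability $2/3$.
\end{property}

Without feedback one can use the flat reference or the average of all profiles. By Eq.~\eqref{eq:moments}, the better of the two has variance at most $2B\min\{M,d\}$, so Theorem~\ref{thm:lower}(i) is tight for $s=2$ up to a factor $\log M$. A single feedback step therefore lowers the dependence on the list from $\min\{M,d\}$ to $\log M$. Our POVM has at most $4d^2$ outcomes, whereas a fixed rank-one POVM needs $\Omega(d^3)$ outcomes to have a dimension-free shadow norm~\cite{Yang}.

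We count arithmetic, random draws, and access to an element of an observable or profile at unit cost. A step of round one then takes $\cO(M+R)$ operations. A shot of round two takes $\cO(R)$ operations to find $w_j$ and $w_k$, and $\cO(1)$ more per observable. The total $\cO(N(M+R))$ is independent of $d$. This count excludes obtaining the profiles and preparing the references. For an unstructured matrix, computing the profile takes one pass over its elements, and a general reference needs a circuit of size of order $d$. Both tasks are efficient in the examples below.

\textit{Exponential speedup examples---}Call an $n$-qubit pure state \emph{tractable} if it can be prepared to error $\eta$, and any of its amplitudes computed to error $\eta$, in time $\poly(n,\log\eta^{-1})$. This is a variant of Van den Nest's notion~\cite{VdN}. It includes stabilizer states, matrix product states of polynomial bond dimension, Slater determinants, and normalized autoregressive network states. It is preserved by efficiently computable diagonal phases.

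\begin{property}[Many fidelities]\label{prop:fidelity}
The fidelities of an arbitrary state with $M$ tractable targets can be estimated from $\cO(\epsilon^{-2}\log(M/\delta))$ two-level measurements, in classical time $M\,\poly(n,\epsilon^{-1},\log(M/\delta))$. Each measurement uses $\epsilon^{-2}\poly(n,\log\epsilon^{-1})$ gates, independently of $M$.
\end{property}

The targets need not share their moduli, and no magic or mixing-time parameter appears. The price, compared with Refs.~\cite{Park,HPS}, is a larger circuit. Separate swap tests would use a number of copies at least linear in $M$.

Theorem~\ref{thm:main}(b) extends the result of Ref.~\cite{Wang} on known stabilizer states. It covers every pure or mixed state whose populations are uniform on an unknown affine subspace of $\mathbb F_2^n$, for which $\log K=\cO(n^2)$. The maximum-likelihood reference is the uniform superposition over the affine span of the samples, so the protocol runs in polynomial time.

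\textit{Applications beyond linear properties---}A test may process Clifford snapshots in an arbitrary nonlinear way. One might expect some such test to exploit superpositions of many levels in a manner that two-level measurements cannot match. Because Theorem~\ref{thm:main} can afford exponentially long lists, any such advantage in copies is at most polynomial.

\begin{theorem}[Arbitrary statistics]\label{thm:nonlinear}
Let $F_1,\dots,F_M$ be known $[0,1]$-valued functions of $N$ independent outcomes of Clifford-ST, or of any finite projective $2$-design POVM. Put $f_i(\rho)=\E_\rho F_i$, and let $0<\epsilon,\delta\le1/3$. For every $\rho$, RDDB-ST with a suitable list estimates all $f_i(\rho)$ within $\epsilon$, with probability at least $1-\delta$, from
\begin{equation}\label{eq:nonlinear}
\cO\Big(\frac{N^2}{\epsilon^2}\Big[N+\log\frac{M}{\epsilon\delta}\Big]\Big)
\end{equation}
copies. In particular, a promise problem decidable with bounded error from $N$ Clifford snapshots is decidable from $\cO(N^3)$ two-level measurements in two rounds.
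\end{theorem}

The proof shows that each $f_i$ is determined to accuracy $\epsilon$, on all states, by $2^{\cO(N)}\epsilon^{-4}$ linear observables with $\tr(O^2)\le1$. This is reminiscent of the equivalence between locally private learning and statistical queries~\cite{KLNRS}. The theorem bounds copies only, and the computation it uses is not efficient. It assumes a fresh random Clifford circuit for each snapshot.

\textit{Conclusion and discussion---}For a known list of bounded-norm observables, two-level measurements attain the optimal sample complexity while keeping constant-time snapshots. The factor $d$ in DDB-ST comes from its flat reference, and one round of computational-basis data is enough to replace it.

Three questions remain. First, we do not know whether the cubic overhead in Theorem~\ref{thm:nonlinear} can be made linear. Second, round one takes time linear in $M$. For which exponentially long lists, such as a net of all product states, can a good reference be found efficiently? Third, we show in the Supplemental Material that a reference error of order $\epsilon^2/B$ in trace distance is harmless. Tolerating constant noise would make a photonic implementation more practical.

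\begin{thebibliography}{99}
\bibitem{HKP} H.-Y. Huang, R. Kueng, and J. Preskill, Nat. Phys. \textbf{16}, 1050 (2020).
\bibitem{Mao} C. Mao, C. Yi, and H. Zhu, Phys. Rev. Lett. \textbf{134}, 160801 (2025).
\bibitem{Yang} Z. Yang, D. Chen, and H. Zhu, Optimal shadow estimation with minimal measurement settings, arXiv:2606.20003.
\bibitem{Wang} Y. Wang, Quantum advantage via efficient post-processing on qudit classical shadow tomography, arXiv:2408.16244.
\bibitem{Park} G. Park, J. Chang, Y. Kim, Y. S. Teo, and H. Jeong, Sample- and hardware-efficient fidelity estimation by stripping phase-dominated magic, arXiv:2602.09710.
\bibitem{HPS} H.-Y. Huang, J. Preskill, and M. Soleimanifar, Certifying almost all quantum states with few single-qubit measurements, arXiv:2404.07281.
\bibitem{Kohda} M. Kohda, R. Imai, K. Kanno, K. Mitarai, W. Mizukami, and Y. O. Nakagawa, Quantum expectation-value estimation by computational basis sampling, arXiv:2112.07416.
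\bibitem{Hadfield} C. Hadfield, S. Bravyi, R. Raymond, and A. Mezzacapo, Commun. Math. Phys. \textbf{391}, 951 (2022).
\bibitem{Zhang} Q. Zhang, Q. Liu, and Y. Zhou, Phys. Rev. Appl. \textbf{21}, 064001 (2024).
\bibitem{Buhrman} H. Buhrman, R. Cleve, J. Watrous, and R. de Wolf, Phys. Rev. Lett. \textbf{87}, 167902 (2001).
\bibitem{hologram} R. Chrapkiewicz, M. Jachura, K. Banaszek, and W. Wasilewski, Nat. Photonics \textbf{10}, 576 (2016).
\bibitem{FKV} A. Frieze, R. Kannan, and S. Vempala, J. ACM \textbf{51}, 1025 (2004).
\bibitem{BellCover} R. M. Bell and T. M. Cover, Math. Oper. Res. \textbf{5}, 161 (1980).
\bibitem{FS} Y. Freund and R. E. Schapire, J. Comput. Syst. Sci. \textbf{55}, 119 (1997).
\bibitem{SoftBayes} L. Orseau, T. Lattimore, and S. Legg, Soft-Bayes: Prod for mixtures of experts with log-loss, in \emph{Algorithmic Learning Theory} (2017).
\bibitem{VdN} M. Van den Nest, Quantum Inf. Comput. \textbf{11}, 784 (2011).
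\bibitem{KLNRS} S. P. Kasiviswanathan, H. K. Lee, K. Nissim, S. Raskhodnikova, and A. Smith, SIAM J. Comput. \textbf{40}, 793 (2011).
\bibitem{SSBD} S. Shalev-Shwartz and S. Ben-David, \emph{Understanding Machine Learning} (Cambridge University Press, 2014), Lemmas 26.2 and 26.9.
\end{thebibliography}

\clearpage
\onecolumngrid
\appendix
\begin{center}\textbf{\large Supplemental Material}\end{center}

\section{Proof of Theorem 1: obstructions for sparse measurements}

For a unit vector $\ket v$ orthogonal to $\ket0$, define
\[
O_v=\ket0\bra v+\ket v\bra0,\qquad
\rho_v^\pm=\tfrac12\big(\proj0+\proj v\big)\pm\epsilon O_v .
\]
These are states, $\tr(O_v^2)=2$, and $\tr(\rho_v^\pm O_v)=\pm2\epsilon$. An estimate of accuracy $\epsilon$ therefore determines the sign.

For a POVM $\{\proj{\chi_y}\}$ put $\alpha_y=\langle\chi_y|0\rangle$ and $\beta_y=\langle\chi_y|v\rangle$, so that $\sum_y|\alpha_y|^2=1$. Since $\epsilon\le1/4$, the outcome probabilities satisfy
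\[
P^\pm(y)=\tfrac12\big(|\alpha_y|^2+|\beta_y|^2\big)\pm2\epsilon\,\mathrm{Re}(\alpha_y\bar\beta_y)
\ge\tfrac14\big(|\alpha_y|^2+|\beta_y|^2\big).
\]
Bounding the relative entropy by the $\chi^2$ divergence gives
\[
D(P^+\|P^-)\le\sum_y\frac{64\epsilon^2|\alpha_y\beta_y|^2}{|\alpha_y|^2+|\beta_y|^2}\le64\epsilon^2J(v),
\qquad J(v):=\sum_y\min\{|\alpha_y|^2,|\beta_y|^2\}.
\]
Include the random seed of the protocol in its transcript. The transcripts under $\rho_v^+$ and $\rho_v^-$ have total variation distance at least $1/3$, hence relative entropy at least $2/9$ by Pinsker's inequality. Let $J_t(v)$ refer to the POVM used on copy $t$. The chain rule gives
\begin{equation}\label{eq:information}
\sum_{t=1}^N\E_{\rho_v^+}J_t(v)\ge\frac1{288\epsilon^2}.
\end{equation}

\textbf{(i) No feedback.} Take the list with $\ket v=\ket k$ for $1\le k\le\min\{M,d-1\}$. An effect with $\alpha_y\ne0$ involves at most $s-1$ of these levels. Thus $\sum_kJ(\ket k)\le(s-1)\sum_y|\alpha_y|^2=s-1$. The distribution of the POVMs does not depend on the state, so summing Eq.~\eqref{eq:information} over $k$ proves (i).

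\textbf{(ii) No advance knowledge.} Put $d'=d-1$. If $sN>d'/2$, the claimed bound already holds, because $d'/(2s)\ge[d'/(90s)^2]^{1/3}$ for $s\le d$. Otherwise let $q=\lceil\sqrt{Nd'}\rceil\le d'$. Choose a uniformly random subset $A\subseteq\{1,\dots,d'\}$ of size $q$, and set $\ket v=q^{-1/2}\sum_{j\in A}\ket j$. The rule that selects the POVMs does not depend on $A$.

Let $S_t$ be the set of nonzero levels in the supports of the effects observed before copy $t$. Then $|S_t|\le sN$. Under $\rho_v^+$, the probability of the transcript so far depends on $A$ only through $A\cap S_t$. Given this transcript and $A\cap S_t$, the set $A\setminus S_t$ is therefore uniform among subsets of its size outside $S_t$. Each level belongs to it with probability at most $q/(d'-sN)\le2q/d'$.

Under this conditioning the next POVM is fixed. Each of its effects meets $A\setminus S_t$ with probability at most $2sq/d'$, and for such effects we bound the minimum in $J_t$ by $|\alpha_y|^2$. For all other effects $\beta_y=\langle\chi_y|v'\rangle$, where $v'$ is the restriction of $v$ to $S_t$. These contribute at most $\|v'\|^2\le sN/q$ in total. Hence
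\[
\E J_t(v)\le\frac{2sq}{d'}+\frac{sN}{q}\le5s\sqrt{N/d'} .
\]
Averaging Eq.~\eqref{eq:information} over $A$ gives $5sN^{3/2}/\sqrt{d'}\ge1/18$, which is (ii).

\textbf{(iii) Reweighted DDB effects and two-level bases.} Take $\ket v=(d-1)^{-1/2}\sum_{k\ge1}\ket k$. Only effects with support $\{0,k\}$ contribute to $J(v)$. For a multiple of a DDB projector with this support, $|\beta_y|^2=|\alpha_y|^2/(d-1)$. In an orthonormal basis all contributing vectors have the same $k$, since vectors with supports $\{0,k\}\ne\{0,k'\}$ are not orthogonal. Their values $|\beta_y|^2$ then sum to at most $1/(d-1)$. In both cases $J(v)\le1/(d-1)$, and Eq.~\eqref{eq:information} proves (iii). \qed

\section{Proof of Property 1: the measurement and its moments}

By linearity it suffices to identify the POVM on a pure input $\ket\psi$. After the controlled swap and the register outcomes $(j,k)$, the unnormalized control state is $(\psi_j\sqrt{w_k}\ket0+\sqrt{w_j}\psi_k\ket1)/\sqrt2$. The random $X$ or $Y$ measurement has POVM vectors $(\ket0+\omega\ket1)/2$. The resulting amplitude is $\langle\chi_{jk\omega}|\psi\rangle$, which proves Eq.~\eqref{eq:povm}.

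For uniform $w$ and $j\ne k$, the outcomes $(j,k,\omega)$ and $(k,j,\bar\omega)$ have equal effects. They sum to $1/(2d)$ times the projector onto $(\ket j+\omega\ket k)/\sqrt2$. The effects with $j=k$ sum to $\proj j/d$. These are the weights of DDB-ST~\cite{Wang}.

For all $j$ and $k$, including $j=k$,
\begin{equation}\label{eq:probability}
P(j,k,\omega)=\tfrac18\big[p_jw_k+p_kw_j+\sqrt{w_jw_k}\,(\omega\rho_{jk}+\bar\omega\rho_{kj})\big].
\end{equation}
If $w_jw_k>0$, then $X_O=(\omega O_{jk}+\bar\omega O_{kj})/\sqrt{w_jw_k}$. The sums of $\omega$, $\omega^2$ and $\omega^3$ over the four phases vanish, so
\[
\sum_\omega P\,X_O=\tfrac12(\rho_{jk}O_{kj}+\rho_{kj}O_{jk}),\qquad
\sum_\omega P\,X_O^2=|O_{jk}|^2\Big(\frac{p_j}{w_j}+\frac{p_k}{w_k}\Big).
\]
If $w_jw_k=0$, then $X_O=0$ and, by assumption, $O_{jk}=0$. Summing over $j$ and $k$ gives Eq.~\eqref{eq:moments}. \qed

\section{Proof of Lemma 1: accuracy of one batch}

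Let $H=\{j:a_j>Rw_j\}$. On $H$ the fraction in Eq.~\eqref{eq:defect} exceeds $1/2$, and $w_j<a_j/R$. Therefore
\[
p(H)\le2\gamma,\qquad w(H)\le1/R .
\]
Let $\Pi$ project onto the levels outside $H$, and put $O'=\Pi O\Pi$. This operator is used only in the analysis. If $w_j=0$, then either $j\in H$ or $a_j=0$. In both cases row $j$ of $O'$ vanishes, so Property~\ref{prop:moments} applies to $O'$.

\textbf{Coupling.} By Eq.~\eqref{eq:probability}, each of $j$ and $k$ has distribution $(p+w)/2$. Moreover $X_O=X_{O'}$ unless $j\in H$ or $k\in H$. The two batch means therefore coincide except with probability at most $m[p(H)+w(H)]\le m(2\gamma+1/R)$.

\textbf{Variance.} For $j\notin H$ we have $a_j+Rw_j\le2Rw_j$ and $\bra jO'^2\ket j\le\bra jO^2\ket j\le Ba_j$. Thus
\[
\E X_{O'}^2\le2B\sum_{j\notin H,\ w_j>0}\frac{p_ja_j}{w_j}\le4BR\gamma .
\]

\textbf{Bias.} Write $O-O'=(I-\Pi)O+\Pi O(I-\Pi)$. The operator norm of $O$ is at most $\sqrt B$, and the Hilbert--Schmidt norm of $(I-\Pi)\sqrt\rho$ is $\sqrt{p(H)}$. By the Cauchy--Schwarz inequality, each of the two terms contributes at most $\sqrt{Bp(H)}$ to $|\tr[\rho(O-O')]|$. The squared bias is thus at most $4Bp(H)\le8B\gamma$.

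The batch mean of $X_{O'}$ consequently has mean squared error at most $4BR\gamma/m+8B\gamma$ as an estimate of $\tr(\rho O)$. Markov's inequality and the coupling give Eq.~\eqref{eq:batch}. \qed

\section{Proof of Lemma 2: calibration from logarithmically many samples}

Write the update~\eqref{eq:update} as $u_{t,i}=u_{t-1,i}(1+g_{t,i})$, where $0\le g_{t,i}\le1$. Put
\[
U_t=\sum_iu_{t,i},\qquad \Gamma_i=\sum_{t=1}^T\gamma(a^{(i)},w^t).
\]
Given the first $t-1$ steps, the sample $x_t$ has distribution $p$ and is independent of the indices drawn at step $t$. We use this independence in both directions.

\textbf{The total weight grows slowly.} Condition on the first $t-1$ steps and on $x_t=x$. Let $i_0$ be one more independent index with the same distribution as $i_1,\dots,i_R$. Then
\[
\E\,\frac{U_t}{U_{t-1}}=1+\E\,\frac{a^{(i_0)}_x}{a^{(i_0)}_x+a^{(i_1)}_x+\dots+a^{(i_R)}_x}\le1+\frac1{R+1}.
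\]
Indeed, the $R+1$ fractions obtained by changing the numerator have equal expectations, and their sum is at most one. Since $U_0=M$,
\begin{equation}\label{eq:total}
\E\,U_T\le Me^{T/R}.
\end{equation}

\textbf{A large defect forces a weight to grow.} Now condition on the first $t-1$ steps and on $w^t$. The mean of $g_{t,i}$ is $\gamma(a^{(i)},w^t)$. Since $1/(1+g)\le1-g/2$ on $[0,1]$,
\[
\E\,\frac1{1+g_{t,i}}\le\exp\big[-\gamma(a^{(i)},w^t)/2\big].
\]
Applying this at the steps $T,T-1,\dots,1$ yields
\begin{equation}\label{eq:individual}
\E\big[e^{\Gamma_i/2}/u_{T,i}\big]\le1\qquad\text{for each }i.
\end{equation}

\textbf{Conclusion.} By the Cauchy--Schwarz inequality and Eqs.~\eqref{eq:total} and \eqref{eq:individual},
\[
\E\sum_ie^{\Gamma_i/4}\le\Big(\E\sum_i\frac{e^{\Gamma_i/2}}{u_{T,i}}\Big)^{1/2}\big(\E\,U_T\big)^{1/2}\le Me^{T/(2R)} .
\]
By Markov's inequality, with probability at least $1-\delta/2$ every $i$ satisfies $\Gamma_i\le4\ln(2M/\delta)+2T/R\le6\ell$. Dividing by $T=R\ell$ proves Eq.~\eqref{eq:calibration}. \qed

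\section{Proof of Theorem 2: performance guarantee}

\textbf{(a) A list of observables.} Condition on a run of round one that satisfies Eq.~\eqref{eq:calibration}, and fix $i$. The bound~\eqref{eq:batch} is affine in $\gamma$, so it can be averaged over the random choice of $t$. With the parameters~\eqref{eq:parameters}, a batch mean has error above $\epsilon$ with probability at most
\begin{equation}\label{eq:failure}
\frac{13m}{R}+\frac{24B}{m\epsilon^2}+\frac{48B}{R\epsilon^2}\le0.1+0.12+0.002=0.222<\frac14 .
\end{equation}
The $8\ell$ batches are conditionally independent. By Hoeffding's inequality, at least half of them fail with probability at most $e^{-2(8\ell)/16}=e^{-\ell}\le\delta/(2M)$. Otherwise the median is within $\epsilon$. A union bound over $i$ and Lemma~\ref{lem:calibration} give total failure probability at most $\delta$. The number of copies is $T+8\ell m=138m\ell$.

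\textbf{(b) A family of populations.} Keep $m$ and $R$, and take $T=R\lceil\ln(2K/\delta)\rceil$ computational-basis samples. Let $w$ be a member of the family with the largest likelihood. For any member $w'$ put $h(w')=1-\sum_j(p_jw'_j)^{1/2}$. Markov's inequality for the square root of the likelihood ratio gives
\[
\Pr\Big[\prod_tw'_{x_t}\ge\prod_tp_{x_t}\Big]\le\big(1-h(w')\big)^T .
\]
Since $p$ is in the family, $h(w)\le1/R$ except with probability at most $Ke^{-T/R}\le\delta/2$. On this event, the inequality $p_j\le2w_j+2(\sqrt{p_j}-\sqrt{w_j})^2$ shows that every probability vector $a$ satisfies
\[
\gamma(a,w)\le2\sum_j\frac{w_ja_j}{a_j+Rw_j}+4h(w)\le\frac2R+\frac4R=\frac6R .
\]
Use this $w$ in all batches and repeat the argument of (a). \qed

\textbf{Imperfect references.} If each reference is prepared independently within trace distance $1/(40m)$, the distribution of a batch changes by at most $0.025$ in total variation. Its failure probability stays below $1/4$ by Eq.~\eqref{eq:failure}, so the theorem still holds.

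\section{Proof of Property 2: optimality among all measurements}

By rescaling, assume $B=1$. The unit sphere of $\mathbb C^k\subseteq\mathbb C^d$ has a $1/4$-net $\mathcal V$ with at most $9^{2k}\le M$ points. Every Hermitian $\Delta$ on $\mathbb C^k$ has operator norm at most $2\max_{v\in\mathcal V}|\bra v\Delta\ket v|$. Take the list $\{\proj v:v\in\mathcal V\}$ and a Haar-random input $\ket\psi\in\mathbb C^k$.

From the estimates, select a pure state $\ket{\hat\psi}\in\mathbb C^k$ that agrees with all of them within $\epsilon$, if one exists. When the estimates are accurate such a state exists, and $\proj\psi-\proj{\hat\psi}$ has operator norm at most $4\epsilon$. Equivalently, $1-|\langle\psi|\hat\psi\rangle|^2\le16\epsilon^2$. For fixed $\hat\psi$, these inputs form a set of Haar measure $(16\epsilon^2)^{k-1}$.

Let $\{E_y\}$ be the POVM on all $N$ copies, and let $P_{\rm sym}$ project onto the symmetric subspace of $(\mathbb C^k)^{\otimes N}$. On every input, outcome $y$ has probability at most $\tr(E_yP_{\rm sym})$. Hence
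\[
\frac23\le(16\epsilon^2)^{k-1}\binom{N+k-1}{k-1}\le\Big[16e\epsilon^2\Big(1+\frac N{k-1}\Big)\Big]^{k-1}.
\]
The quantity in square brackets is therefore at least $2/3$. Since $16e\epsilon^2<1/3$, we obtain $N\ge(k-1)/(48e\epsilon^2)$. \qed

\section{Proof of Property 3: efficient references for tractable targets}

For $O_i=\proj{v_i}$ use the $2$-profile $a^{(i)}_j=\frac12(|\langle j|v_i\rangle|^2+1/d)$. Each reference is then an average $w=(2R)^{-1}\sum_{r=1}^{2R}b^{(r)}$, where each $b^{(r)}$ is either uniform or the population vector of a target.

The state $\ket{\sqrt{b^{(r)}}}$ is either $\ket+^{\otimes n}$ or a phase-stripped target in the sense of Ref.~\cite{Park}. To prepare the latter, prepare the target, reversibly compute the phase of each amplitude, and cancel it. Amplitudes of modulus below $\eta/\sqrt d$ can be left unchanged at the cost of an error $2\eta$. With an index register we can thus prepare
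\[
\frac1{\sqrt{2R}}\sum_r\ket r\ket{\sqrt{b^{(r)}}}=\sum_j\sqrt{w_j}\,\ket{c_j}\ket j,
\qquad
\ket{c_j}=\sum_r\Big(\frac{b^{(r)}_j}{2Rw_j}\Big)^{1/2}\ket r .
\]
Controlled on $j$, compute the $2R$ amplitudes of the unit vector $\ket{c_j}$. Map it to a fixed basis state by $2R-1$ plane rotations, and uncompute the amplitudes. This leaves $\ket{\sqrt w}$.

Trace distance $1/(40m)$ suffices, as shown above, and is reached with $R\,\poly(n,\log R)$ gates. The controlled swap adds $n$ Fredkin gates. Since $R=\cO(\epsilon^{-2})$, this is the stated circuit size.

The classical part uses $\cO(N(M+R))$ amplitude evaluations and arithmetic operations. All profile and reference entries lie in $[1/(2d),1]$, and each weight is a product of at most $T$ factors in $[1,2]$. Floating-point arithmetic with $\cO(n+\log(MN/\delta))$ bits therefore changes the joint distribution of the sampled indices by at most $\delta/2$ and each estimate by at most $\epsilon/2$. Theorem~\ref{thm:main}(a), applied with $\epsilon/2$ and $\delta/2$, completes the proof. \qed

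\section{Proof of Theorem 3: reduction of arbitrary statistics to a list}

A finite projective $2$-design is a probability distribution $\nu$ on labels $y$ of unit vectors $\ket y$ such that
\[
\E_\nu\,\proj y^{\otimes2}=\frac{I+\mathrm{SWAP}}{d(d+1)} .
\]
Its POVM has effects $d\,\nu(y)\proj y$. For Clifford-ST, $y=(U,b)$ and $\ket y=U^\dagger\ket b$~\cite{HKP}. For Hermitian $Z$ put $L_Z(y)=d\bra yZ\ket y$. The outcome on $\rho$ has density $L_\rho$ with respect to $\nu$, and
\begin{equation}\label{eq:design}
\E_\nu L_Z^2=\frac d{d+1}\big[\tr(Z^2)+(\tr Z)^2\big].
\end{equation}

\begin{lemma}\label{lem:list}
Let $F$ be a $[0,1]$-valued function of $N$ outcomes, let $f(\rho)=\E_\rho F$, and let $0<\tau\le1$. There are $S=\lceil4^{N+1}\tau^{-4}\rceil$ observables $Q_1,\dots,Q_S$ with $\tr(Q_r^2)\le1$ such that, for all states $\rho$ and $\sigma$,
\[
\max_r\big|\tr[(\rho-\sigma)Q_r]\big|\le\tau\quad\Longrightarrow\quad|f(\rho)-f(\sigma)|\le2N\tau .
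\]
\end{lemma}

\begin{proof}
\textbf{Sections of $F$.} Let $z$ consist of a uniform position $t\in\{1,\dots,N\}$ and independent labels $y_l\sim\nu$ for $l\ne t$. Let $F_z(y)$ be the value of $F$ with $y$ inserted at position $t$. Define the traceless observable
\[
Q_z=\E_{y\sim\nu}\big[F_z(y)\,(d\proj y-I)\big].
\]
For traceless Hermitian $\Delta$ we have $\tr(\Delta Q_z)=\E_\nu[F_zL_\Delta]$. Taking $\Delta=Q_z$ and using Eq.~\eqref{eq:design} gives $\tr(Q_z^2)\le[\tr(Q_z^2)]^{1/2}$. Hence $\tr(Q_z^2)\le1$.

\textbf{Replacing one copy at a time.} Let $\Delta=\rho-\sigma$, so that $\tr(\Delta^2)\le2$. Telescoping the difference of the two product densities gives
\[
f(\rho)-f(\sigma)=N\,\E_z\big[W(z)\tr(\Delta Q_z)\big],\qquad
W(z)=\prod_{l<t}L_\rho(y_l)\prod_{l>t}L_\sigma(y_l).
\]
Here $W\ge0$ and $\E W=1$. By Eq.~\eqref{eq:design}, $\E W^2\le2^{N-1}$. Put $\phi_\Delta(z)=\max\{|\tr(\Delta Q_z)|-\tau,0\}$, which lies in $[0,\sqrt2]$. The Cauchy--Schwarz inequality yields
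\begin{equation}\label{eq:hybrid}
|f(\rho)-f(\sigma)|\le N\tau+N\big(2^{N-1}\,\E_z\phi_\Delta^2\big)^{1/2}.
\end{equation}

\textbf{Choosing the list.} Draw $z_1,\dots,z_S$ independently, and let $\xi_1,\dots,\xi_S$ be independent uniform signs. We use two standard facts~\cite{SSBD}. Symmetrization bounds the expected supremum, over a class of functions $\phi$, of the mean minus the sample mean by $(2/S)\,\E\sup_\phi\sum_r\xi_r\phi(z_r)$. Contraction states that composing every function of a class with one $1$-Lipschitz map does not increase the latter expression. With suprema over all Hermitian $\Delta$ satisfying $\tr(\Delta^2)\le2$, they give
\[
\E\sup_\Delta\Big[\E_z\phi_\Delta-\frac1S\sum_r\phi_\Delta(z_r)\Big]
\le\frac2S\,\E\sup_\Delta\tr\Big(\Delta\sum_r\xi_rQ_{z_r}\Big)
\le\frac{2\sqrt2}{S}\Big(\sum_r\E\tr(Q_{z_r}^2)\Big)^{1/2}\le\frac{2\sqrt2}{\sqrt S}.
\]
Fix a draw for which the supremum on the left is at most $2\sqrt2/\sqrt S$, and set $Q_r=Q_{z_r}$. This choice does not depend on $\rho$ or $\sigma$.

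Under the hypothesis of the lemma, $\phi_\Delta(z_r)=0$ for all $r$. Therefore $\E_z\phi_\Delta^2\le\sqrt2\,\E_z\phi_\Delta\le4/\sqrt S\le2^{1-N}\tau^2$, and Eq.~\eqref{eq:hybrid} gives the claim.
\end{proof}

To prove Theorem~\ref{thm:nonlinear}, apply Lemma~\ref{lem:list} to each $F_i$ with $\tau=\epsilon/(2N)$. Use Theorem~\ref{thm:main}(a) with $B=1$ to estimate all $MS$ observables within $\tau/2$. This takes $\cO(\tau^{-2}\log(MS/\delta))$ copies, which is Eq.~\eqref{eq:nonlinear}.

Select any state $\sigma$ that agrees with all the estimates within $\tau/2$, and output the numbers $f_i(\sigma)$. If there is no such state, output arbitrary values. With probability at least $1-\delta$ the true state is itself a candidate. In that case $\rho$ and $\sigma$ agree within $\tau$ on the list, so $|f_i(\rho)-f_i(\sigma)|\le\epsilon$ for all $i$.

For a promise problem, let $F$ be the acceptance probability of the given test as a function of its $N$ snapshots. Then $f\ge2/3$ on yes instances and $f\le1/3$ on no instances. Taking $\epsilon=1/7$ and $\delta=1/3$ decides the problem with $\cO(N^3)$ copies. \qed

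\end{document}
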